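# On Converse Turnpike Theorems without Local Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much dissipativity follows from a turnpike property of the optimal solutions of a continuous-time optimal control problem with compact constraints. Suppose that the dynamics are continuously differentiable in the state. Suppose also that the steady state is exponentially reachable, lies in the interior of the maximal control-invariant set, and satisfies an accessibility condition. Neither local controllability nor a stabilizable linearization is required. We prove that then, for every Lipschitz cost, an input-state turnpike implies dissipativity. The turnpike is therefore equivalent to strict dissipation along optimal solutions, with a bounded storage function that depends on the remaining time. If the state constraint set is control invariant, a turnpike of nearly optimal solutions is equivalent to strict dissipativity of the system. A polynomial example shows that the dependence on the remaining time cannot be dropped, which refutes a converse theorem of Faulwasser, Korda, Jones and Bonvin. Finally, under convexity, control-invariance and continuity hypotheses, an exact turnpike implies strict dissipativity of the system, whereas no unbounded turnpike estimate does.

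*Keywords:* dissipativity, turnpike properties, converse turnpike results, accessibility, optimal operation at steady state

---

An optimal control problem (OCP) has a turnpike if its solutions spend all but a bounded amount of time near one steady state, however long the horizon is. The phenomenon was first studied in economics [4, 2] and now underlies much of the analysis of economic MPC; see the surveys [5, 18]. The usual explanation is dissipativity [19]: a strict dissipation inequality and a reachability condition together produce a turnpike [7, 17]. Converse turnpike theorems ask whether this is the only possible explanation.

The known converses need additional hypotheses. Optimal operation at steady state implies dissipativity for controllable systems [13]. In discrete time, and under local controllability, strict dissipativity is equivalent to a turnpike of *nearly* optimal solutions [10]. Further equivalences are known for linear-quadratic problems [9] and for system identification [15]. Faulwasser, Korda, Jones and Bonvin [7] set out to avoid both local controllability and nearly optimal solutions in continuous time. To this end they introduced strict dissipativity along optimal solutions, a notion also used in [6]. Their converse dissipativity results assume either that the turnpike is exact or that it is a strict local minimizer of the cost function. The latter excludes typical economic costs. The survey [8, Sec. 3.1] lists these two cases and notes the lack of a general continuous-time result.

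This paper proves a converse theorem that holds for every Lipschitz cost and concerns optimal solutions only. We keep the exponential reachability assumed in [7] for the direct implication, and we replace local controllability by *accessibility*. For smooth systems the Lie algebra rank condition suffices, provided the steady state and the trajectories returning to it from nearby avoid the state constraints. Input constraints may be active.

The main step is a tracking lemma. An accessible system may be unable to reach a given state near the steady state. We show that it can nevertheless reach a state from which a given nearby trajectory is tracked with exponentially decaying error. This is enough to compare costs.

We also examine when the storage function can be chosen independently of time. Contrary to [7, Thm. 8], this is not always possible, even if the turnpike is a strict local minimizer of the cost. For exact turnpikes of input-affine problems that satisfy convexity, control-invariance and continuity conditions, it is possible along all admissible trajectories.

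Section 1 fixes the setting. Section 2 contains the tracking lemma and its consequence for optimal operation at steady state. Section 3 proves the converse turnpike results, and Section 4 gives the counterexamples.

## 1 Preliminaries and Problem Statement

### 1.1 Optimal Steady-State Operation

We follow the notation of [7]. Consider
$$\dot x=f(x,u),\qquad z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U, \tag{1}$$
with compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^{n_u}$. The vector field $f$ and the cost $F$ are Lipschitz on $\mathcal Z$, and $\partial f/\partial x$ exists and is continuous on $\operatorname{int}\mathcal X\times\mathcal U$.

Solutions are denoted by $x(\cdot,x_0,u)$. A pair $z(\cdot)=(x(\cdot),u(\cdot))$ is *admissible* if $u$ is measurable and (1) holds. The set $\mathcal X_0$ consists of the initial states of admissible pairs on $[0,\infty)$.

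Fix $\bar z=(\bar x,\bar u)\in\mathcal Z$ with $f(\bar z)=0$, and put $w=F-F(\bar z)$. We write $\hat w=\max_{\mathcal Z}|w|$, $L_F$ for a Lipschitz constant of $F$, and $\Delta>0$ for a bound on the diameter of $\mathcal Z$. The problem $\mathcal{OCP}_T(x_0)$ is
$$V_T(x_0)=\min\Big\{\int_0^T w(z(t))\,dt:\ z(\cdot)\text{ admissible},\ x(0)=x_0\Big\}.$$
It has the same solutions as the averaged problem in [7]. As in that paper, we assume that the minimum is attained for $x_0\in\mathcal X_0$. A pair is *$\delta$-optimal* if its cost is at most $V_T(x_0)+\delta$.

The system is *optimally operated at $\bar z$* if every admissible pair on $[0,\infty)$ satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^Tw\,dt\ge0 .$$

We call the problem *input-convex* if $\mathcal U$ is convex, $f$ is affine in $u$, and $F$ is convex in $u$. In that case the admissible pairs on a compact interval form a compact set for uniform convergence of $x$ and weak-$*$ convergence of $u$. The cost and $V_T$ are then lower semicontinuous [3].

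### 1.2 Turnpike Properties

Let $\xi$ stand for $x$ or $z$, and $\bar\xi$ for $\bar x$ or $\bar z$. For an admissible pair on $[0,T]$, set
$$\Theta(\varepsilon)=\{t\in[0,T]:\|\xi(t)-\bar\xi\|>\varepsilon\}.$$
Lebesgue measure is denoted by $\mu$.

**Definition 1 (Turnpike [7]).** The OCP has a *turnpike* at $\bar\xi$ if, for each $\varepsilon>0$, there is $\nu(\varepsilon)<\infty$ such that
$$\mu[\Theta(\varepsilon)]\le\nu(\varepsilon) \tag{2}$$
for all $x_0\in\mathcal X_0$, all $T>0$ and all optimal pairs. It is a *state* turnpike if $\xi=x$ and an *input-state* turnpike if $\xi=z$. It is *exact* if such a bound also holds for $\varepsilon=0$.

### 1.3 Dissipativity

**Definition 2 (Dissipativity).** System (1) is *strictly dissipative* with respect to $\bar\xi$ if there are $\alpha\in\mathcal K$ and a bounded function $S:\mathcal X\to[0,\infty)$ such that
$$S(x(T))-S(x(0))\le\int_0^T w(z)-\alpha(\|\xi-\bar\xi\|)\,dt \tag{3}$$
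for all admissible pairs starting in $\mathcal X_0$. It is *dissipative* if this holds with $\alpha=0$.

We use Willems' criterion [19]: a function $S$ as above exists if and only if the right-hand side of (3) is bounded below over these pairs. One takes for $S(x_0)$ the supremum of $\int(\alpha-w)\,dt$ over admissible pairs starting at $x_0\in\mathcal X_0$, and $S=0$ outside $\mathcal X_0$.

The function $\alpha$ will always come from the following observation.

**Lemma 1.** For every $M:(0,\infty)\to[1,\infty)$ there is $\alpha\in\mathcal K$ with the following property. If an admissible pair and a number $\Gamma\ge0$ satisfy $\mu[\Theta(\varepsilon)]\le M(\varepsilon)\Gamma$ for all $\varepsilon>0$, then $\int_0^T\alpha(\|\xi-\bar\xi\|)\,dt\le\Gamma$.

*Proof.* Take
$$\alpha(s)=\sum_{j\ge1}\frac{2^{-j}\max\{s-2^{-j},0\}}{\Delta\, M(2^{-j})}.$$
The $j$th term contributes at most $2^{-j}\Gamma$ to the integral. ∎

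### 1.4 Problem Statement

We compare four statements.

**Statement 1.** The OCP has a turnpike at $\bar\xi$.

**Statement 2.** There are $\alpha\in\mathcal K$ and a bounded function $S:[0,\infty)\times\mathcal X\to[0,\infty)$ such that
$$S(T-t_2,x(t_2))-S(T-t_1,x(t_1))\le\int_{t_1}^{t_2}w(z)-\alpha(\|\xi-\bar\xi\|)\,dt \tag{4}$$
for all $x_0\in\mathcal X_0$, all $T>0$, all optimal pairs of $\mathcal{OCP}_T(x_0)$ and all $0\le t_1\le t_2\le T$.

**Statement 3.** For some $\delta>0$, a bound of the form (2) holds for all $\delta$-optimal pairs starting in $\mathcal X_0$.

**Statement 4.** System (1) is strictly dissipative with respect to $\bar\xi$.

Our first assumption is the reachability condition of [7].

**Assumption 1 (Exponential reachability).** There are $c,\lambda>0$ such that every $x_0\in\mathcal X_0$ is the initial state of an admissible pair with $\|z(t)-\bar z\|\le ce^{-\lambda t}$ for all $t\ge0$.

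These pairs cost at most $C_0:=cL_F/\lambda$ on every interval. Hence $V_T\le C_0$ on $\mathcal X_0$.

Let $\mathcal R_\tau$ be the set of states reachable from $\bar x$ in time at most $\tau$ by admissible trajectories in $\operatorname{int}\mathcal X$. Let $A=\frac{\partial f}{\partial x}(\bar z)$. Write $\mathbb R^n=E^-\oplus E^+$, where $E^-$ is the spectral subspace of $A$ for the eigenvalues with negative real part and $E^+$ is the one for all other eigenvalues.

**Assumption 2 (Accessibility).** We have $\bar x\in\operatorname{int}\mathcal X_0$. Moreover, there are $\tau\ge0$, a $C^1$ submanifold $\mathcal N\subset\mathcal R_\tau$ and an admissible pair $z_e$ on $[0,\infty)$ with $x_e(0)\in\mathcal N$ such that:

1. $x_e(t)\in\operatorname{int}\mathcal X$ for all $t$, and $z_e(t)\to\bar z$ exponentially;
2. the images $N_t$ of $T_{x_e(0)}\mathcal N$ under the linearized flow along $z_e$ have, as $t\to\infty$, a limit point $N_\infty$ with $N_\infty+E^-=\mathbb R^n$.

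The second condition is automatic if $\mathcal N$ is open. Its purpose is to allow for inaccessible modes that are stable. To give checkable conditions, let $\mathcal L$ be the Lie algebra generated by the fields $f(\cdot,u)$, $u\in\mathcal U$, whenever these are smooth.

**Lemma 2.** Let $\bar x\in\operatorname{int}\mathcal X_0$. Then Ass. 2 holds in each of the following cases.

(i) Some interior point of some $\mathcal R_\tau$ can be steered exponentially to $\bar z$ within $\operatorname{int}\mathcal X$. This includes local controllability, $\bar x\in\operatorname{int}\mathcal R_\tau$.

(ii) The map $f$ is $C^1$, the set $\mathcal U$ contains a neighborhood of $\bar u$ in $\bar u+\mathcal V$ for some subspace $\mathcal V$ (possibly $\{0\}$), and the linearization with inputs in $\mathcal V$ is stabilizable.

(iii) Ass. 1 holds, with trajectories that stay in $\operatorname{int}\mathcal X$ when they start near $\bar x$. In addition, either $f$ is smooth in $x$ and $\mathcal L(\bar x)=\mathbb R^n$, or $f$ is analytic and affine in $u$ and $\mathcal L(\bar x)+E^-=\mathbb R^n$.

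*Proof.* In case (i), take $\mathcal N$ open.

In case (ii), choose bounded inputs $v_i:[0,1]\to\mathcal V$ whose linearized endpoints form a basis of the controllable subspace $N$. For small $s$, the points $x(1,\bar x,\bar u+\sum s_iv_i)$ form a manifold $\mathcal N$ tangent to $N$ at $\bar x$. With $z_e\equiv\bar z$ we get $N_t=e^{At}N=N$, and stabilizability means $N+E^-=\mathbb R^n$.

For (iii) we use Krener's theorem [12]: if the Lie algebra has full rank at a point of a manifold, then the set reachable from that point in time at most $\tau$ has nonempty interior, for every $\tau>0$. The smooth case thus reduces to (i).

In the analytic case, Nagano's theorem [14] provides a manifold through $\bar x$ with tangent spaces $\mathcal L(x)$, of dimension $k=\dim\mathcal L(\bar x)$. By Krener's theorem, $\mathcal R_\tau$ contains a relatively open piece $\mathcal N$ of it near $\bar x$. Take $z_e$ from Ass. 1, starting in $\mathcal N$.

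By analyticity, the module generated by $\mathcal L$ is locally finitely generated [1, Ch. 5]. The pullbacks of local generators along $z_e$ satisfy a linear differential equation, so they span a constant subspace. Hence $N_t=\mathcal L(x_e(t))$, and this space has dimension $k$. Any $k$ fields of $\mathcal L$ that are independent at $\bar x$ therefore span $N_t$ for large $t$. It follows that $N_t\to\mathcal L(\bar x)$. ∎

The last assumption is a restriction only for state turnpikes.

**Assumption 3 (Type of turnpike).** Either $\xi=z$; or $\xi=x$, the problem is input-convex, and $\frac{\partial f}{\partial u}(\bar z)$ has full column rank.

Under Ass. 1–3 we prove:

- optimal operation at $\bar z$ ⇒ dissipativity near $\bar\xi$ (Thm. 1);
- Stmt. 1 ⇒ dissipativity (Thm. 2);
- Stmt. 1 ⇔ Stmt. 2 (Thm. 3);
- Stmt. 3 ⇔ Stmt. 4, if $\mathcal X_0=\mathcal X$ (Thm. 4).

The implication Stmt. 1 ⇒ Stmt. 4 is the subject of Thms. 5 and 6.

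## 2 Implications of Optimal Operation at Steady State

An admissible pair is called *$r$-quiet* on $[j,j+1]$ if $\int_j^{j+1}\|\xi-\bar\xi\|\,dt\le r$. Put $\varepsilon=r/(1+\Delta)$. A unit interval that meets $\Theta(\varepsilon)$ in measure at most $\varepsilon$ is $r$-quiet. Therefore
$$\#\{j\in\mathbb N_0:[j,j+1]\subset[0,T]\text{ is not $r$-quiet}\}\le\mu[\Theta(\varepsilon)]/\varepsilon. \tag{5}$$

**Lemma 3 (Quiet intervals).** Let Ass. 3 hold, let $\bar x\in\operatorname{int}\mathcal X_0$, and fix any norm $|\cdot|$ on $\mathbb R^n$. For each $\eta>0$ there is $r>0$ such that every pair that is $r$-quiet on $[0,1]$ has the following properties.

(i) $|x(0)-\bar x|\le\eta$ and $\int_0^1w\,dt\ge-\eta$.

(ii) If $|y-x(0)|\le r$, then $x(\cdot,y,u)$ stays in $\operatorname{int}\mathcal X_0$ on $[0,1]$, and $|\partial_yx(1,y,u)-e^A|\le\eta$.

*Proof.* Consider $r_k$-quiet pairs with $r_k\to0$, and points $y_k$ with $|y_k-x_k(0)|\le r_k$. The $x_k$ are uniformly Lipschitz, so $x_k\to\bar x$ uniformly.

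If $\xi=z$, then $u_k\to\bar u$ in $L^1$. If $\xi=x$, every weak-$*$ limit point $u$ of $(u_k)$ satisfies $f(\bar x,u(t))=0$ almost everywhere. The rank condition then gives $u_k\to\bar u$ weakly-$*$.

In both cases $\liminf\int_0^1w(z_k)\,dt\ge0$, and $x(\cdot,y_k,u_k)\to\bar x$ uniformly. The coefficients of the corresponding variational equations are bounded and converge weakly-$*$ to $A$. Their solutions therefore converge uniformly to $e^{At}$. The assertion follows by contradiction. ∎

The next lemma takes the place of local controllability. If an interior point of $\mathcal R_\tau$ can be steered to $\bar x$ within $\operatorname{int}\mathcal X$ in finite time, a classical argument gives local controllability, because the flow is an open map. If $\bar x$ is only approached, the transported neighborhood may never contain it. Along $E^+$, however, this neighborhood shrinks more slowly than any exponential, while its center converges exponentially. We make this precise with Perron's fixed-point method, in the spirit of the inclination lemma of hyperbolic dynamics [11].

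**Lemma 4 (Tracking from the steady state).** Let Ass. 2 and 3 hold. There are $\rho,\tau_1,K>0$ with the following property. If $L\in\mathbb N$ and an admissible pair is $\rho$-quiet on $[j,j+1]$ for $j=0,\dots,L-1$, then some $y\in\mathcal R_{\tau_1}$ satisfies
$$x(t,y,u)\in\operatorname{int}\mathcal X_0\ \text{ on }[0,L],\qquad\int_0^L\|x(t,y,u)-x(t)\|\,dt\le K.$$

*Proof.* Assume $\bar x=0$. Let $\Lambda=e^A$, let $\Lambda_\pm$ be its restrictions to $E^\pm$, and let $\lambda_e>0$ be a decay rate of $z_e$.

*Step 1: Constants.* Choose $0<a<\kappa<b<1$ such that $a$ exceeds the spectral radius of $\Lambda_-$ and $\kappa>e^{-\lambda_e}$. The spectral radius of $\Lambda_+^{-1}$ is at most $1$. Hence there is a norm $|x|=\max\{|x^-|,|x^+|\}$ with
$$|\Lambda_-|\le a,\qquad|\Lambda_+^{-1}|\le1/b.$$
Since $N_\infty+E^-=\mathbb R^n$, the space $N_\infty$ contains the graph of a linear map $E^+\to E^-$. After rescaling the norm on $E^-$, this map has norm less than $1$. Put
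$$\Gamma=\frac1{b-\kappa}+\frac1{\kappa-a},\qquad\eta=\frac1{2\Gamma},$$
and take $r$ from Lemma 3.

Choose $t_1$ so large that $z_e$ is $r$-quiet on every unit interval after $t_1$, and such that $N_{t_1}$ contains the graph of a linear map $E^+\to E^-$ of norm less than $1$. The flow of $u_e$ on $[0,t_1]$ carries a neighborhood of $x_e(0)$ in $\mathcal N$, within $\operatorname{int}\mathcal X$, onto a $C^1$ manifold tangent to $N_{t_1}$. Hence there are $r_1\in(0,r]$ and a $1$-Lipschitz map $h$ with values in $E^-$ and $h(0)=0$ such that
$$x_e(t_1)+p+h(p)\in\mathcal R_{\tau+t_1}\qquad\text{for }p\in E^+,\ |p|\le r_1. \tag{6}$$

Because $\kappa>e^{-\lambda_e}$, we can fix an integer $m\ge1$ with $\Gamma\kappa^{-m}|x_e(t_1+m)|\le r_1/4$. By Lemma 3(i), we can then fix $\rho\le r$ such that every pair that is $\rho$-quiet on $[0,1]$ satisfies $\Gamma\kappa^{-m}|x(0)|\le r_1/4$. None of these choices depends on $L$ or on the given pair.

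*Step 2: The error equation.* Let $J=m+L$. Define $q_j=x_e(t_1+j)$ for $0\le j<m$ and $q_j=x(j-m)$ for $m\le j\le J$. Let $\Phi_0,\dots,\Phi_{J-1}$ be the time-one maps of the corresponding input segments. Then
$$\Phi_j(q_j)=q_{j+1}+d_j,$$
where $d_{m-1}=x_e(t_1+m)-x(0)$ and all other $d_j$ vanish. The sequence $q_j+e_j$ is an orbit of these maps if and only if
$$e_{j+1}=\Lambda e_j+s_j,\qquad s_j=g_j(e_j)+d_j, \tag{7}$$
where $g_j(e)=\Phi_j(q_j+e)-\Phi_j(q_j)-\Lambda e$. We have $g_j(0)=0$, and by Lemma 3(ii), $g_j$ is $\eta$-Lipschitz on $\{|e|\le r\}$.

We impose the boundary conditions $e_J^+=0$ and $e_0^-=h(e_0^+)$. With these, (7) is equivalent to
$$e_j^+=-\sum_{i=j}^{J-1}\Lambda_+^{\,j-i-1}s_i^+,\qquad e_j^-=\Lambda_-^{\,j}h(e_0^+)+\sum_{i=0}^{j-1}\Lambda_-^{\,j-i-1}s_i^-, \tag{8}$$
where $e_0^+$ in the second formula is given by the first.

*Step 3: Contraction.* Use the norm $\|e\|_\kappa=\max_j\kappa^{-j}|e_j|$. The two sums in (8) are bounded by
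$$\frac{\kappa^j\|s\|_\kappa}{b-\kappa}\qquad\text{and}\qquad\frac{\kappa^j\|s\|_\kappa}{\kappa-a},$$
respectively. Since $h$ is $1$-Lipschitz and $a<\kappa$, the map $s\mapsto e$ defined by (8) is $\Gamma$-Lipschitz on $\{\|s\|_\kappa\le r_1/\Gamma\}$, and it sends $0$ to $0$.

Step 1 gives $\Gamma\|d\|_\kappa\le r_1/2$ and $\Gamma\eta=1/2$. The composition $e\mapsto s\mapsto e$ is therefore a contraction of the ball $\{\|e\|_\kappa\le r_1\}$ into itself. Let $e$ be its fixed point.

By (6), $q_0+e_0\in\mathcal R_{\tau+t_1}$. By Lemma 3(ii), the trajectory through the points $q_j+e_j$ stays in $\operatorname{int}\mathcal X_0$. Thus $y=q_m+e_m$ belongs to $\mathcal R_{\tau_1}$ with $\tau_1=\tau+t_1+m$, and
$$|x(j,y,u)-x(j)|\le r_1\kappa^{j},\qquad j=0,\dots,L.$$
Applying Gronwall's inequality on each unit interval and summing over $j$ gives the integral bound. ∎

The following lemma adapts the cycle-repetition argument of [13] to a return that is only asymptotic.

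**Lemma 5 (Trajectories from the steady state).** Let Ass. 1 hold, and let the system be optimally operated at $\bar z$. If an admissible pair on $[0,T]$ starts at $\bar x$, stays in $\operatorname{int}\mathcal X$ and ends in $\operatorname{int}\mathcal X_0$, then $\int_0^Tw\,dt\ge-C_0$.

*Proof.* Suppose the cost is below $-C_0-\gamma$ for some $\gamma>0$. From every state in some neighborhood $O$ of $\bar x$, the same input is admissible, ends in $\mathcal X_0$, and costs less than $-C_0-\gamma$. By Ass. 1, we can then return to $O$ in a fixed time $T'$ at cost at most $C_0$. Repeating both phases gives an admissible pair on $[0,\infty)$ whose lower average cost is at most $-\gamma/(T+T')$. This contradicts optimal operation. ∎

**Theorem 1 (Opt. operation at $\bar z$ ⇒ local dissipativity).** Let Ass. 1–3 hold, and let the system be optimally operated at $\bar z$. Then there are $\varepsilon_0,C>0$ such that every admissible pair on every interval $[0,T]$ satisfies
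$$\int_0^Tw\,dt\ge-C\big(1+\mu[\Theta(\varepsilon_0)]\big). \tag{9}$$

*Proof.* Take $\rho,\tau_1,K$ from Lemma 4, and put $\varepsilon_0=\rho/(1+\Delta)$. Consider a block of consecutive $\rho$-quiet unit intervals. Steer $\bar x$ to the point $y$ given by Lemma 4, and then apply the input of the block. The resulting pair satisfies the hypotheses of Lemma 5. The cost of the block is therefore at least $-C_1$, where
$$C_1=C_0+\tau_1\hat w+L_FK.$$

By (5), at most $k=\mu[\Theta(\varepsilon_0)]/\varepsilon_0$ unit intervals are not quiet. There are thus at most $k+1$ maximal quiet blocks, and the rest of $[0,T]$ has length at most $k+1$. The total cost is at least $-(k+1)(C_1+\hat w)$. ∎

## 3 Converse Turnpike Results

**Theorem 2 (Turnpike ⇒ dissipativity).** Let Ass. 1–3 and Stmt. 1 hold. Then the system is optimally operated at $\bar z$, the values $V_T(x_0)$ are bounded uniformly in $T\ge0$ and $x_0\in\mathcal X_0$, and the system is dissipative.

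*Proof.* For $\xi=z$, the first assertion is [7, Thm. 6]. The following argument covers both cases. Given $\eta>0$, take $r$ from Lemma 3. By (2) and (5), an optimal pair has a bounded number of unit intervals that are not $r$-quiet. Hence $V_T(x_0)\ge-\eta T-C_\eta$, with $C_\eta$ independent of $T$ and $x_0$. Since $\eta$ is arbitrary, the system is optimally operated at $\bar z$.

Now apply (9) to an optimal pair. This gives
$$-C(1+\nu(\varepsilon_0))\le V_T(x_0)\le C_0.$$
Every admissible pair from $x_0$ costs at least $V_T(x_0)$, so Willems' criterion yields dissipativity. ∎

Given these bounds, the next two equivalences follow by dynamic programming.

**Theorem 3 (Turnpike ⇔ strict dissipation along optimal pairs).** Under Ass. 1–3, Stmts. 1 and 2 are equivalent.

*Proof.* If Stmt. 2 holds, then (4) on $[0,T]$ gives $\alpha(\varepsilon)\mu[\Theta(\varepsilon)]\le C_0+\sup S$. This is the argument of [7, Thm. 2].

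Conversely, let Stmt. 1 hold. Lemma 1 provides $\alpha\in\mathcal K$ with $\int_0^T\alpha\,dt\le1$ along all optimal pairs from $\mathcal X_0$. Let $\mathcal D$ be the set of all points $(T-t,x(t))$ on such pairs. For $(s,y)\in\mathcal D$ put
$$S(s,y)=\sup\Big\{\int_0^s(\alpha-w)\,dt:\ z(\cdot)\text{ optimal in }\mathcal{OCP}_s(y)\Big\},$$
and put $S=0$ elsewhere.

Each pair in this supremum is the tail of an optimal pair from $\mathcal X_0$. By Thm. 2, inequality (9) applies. The head and the tail of this optimal pair therefore each cost at least $-C(1+\nu(\varepsilon_0))$, while their costs add up to at most $C_0$. Hence $S$ is bounded, and adding a constant makes it nonnegative.

The arc of an optimal pair on $[t_1,t_2]$, followed by any optimal pair of $\mathcal{OCP}_{T-t_2}(x(t_2))$, is optimal in $\mathcal{OCP}_{T-t_1}(x(t_1))$. Taking the supremum over the second pair proves (4). ∎

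The next result is a continuous-time counterpart of the equivalence in [10], without local controllability.

**Theorem 4 (Near-optimal turnpike ⇔ strict dissipativity).** Let Ass. 1–3 hold, and let $\mathcal X_0=\mathcal X$. Then Stmts. 3 and 4 are equivalent.

*Proof.* Stmt. 4 gives $\alpha(\varepsilon)\mu[\Theta(\varepsilon)]\le C_0+\delta+\sup S$ for all $\delta$-optimal pairs.

Conversely, let Stmt. 3 hold with bound $\nu$. By Thm. 2, $V_T\ge-C_2$ for some constant $C_2$. Along any admissible pair on $[0,T]$, the function
$$G(t)=\int_0^tw\,ds+V_{T-t}(x(t))$$
is nondecreasing, and $G(T)-G(0)\le\int_0^Tw\,dt+C_2$.

Cut $[0,T]$ into consecutive intervals that meet $\Theta(\varepsilon)$ in measure $\nu(\varepsilon)+1$, except for a last one that meets it in smaller measure. Let $[t_1,t_2]$ be one of the former. The arc on $[t_1,t_2]$, continued optimally up to time $T$, exceeds $V_{T-t_1}(x(t_1))$ in cost by $G(t_2)-G(t_1)$. It violates (2), so $G(t_2)-G(t_1)>\delta$. Counting the intervals gives
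$$\mu[\Theta(\varepsilon)]\le\frac{\nu(\varepsilon)+1}{\delta}\Big(\delta+C_2+\int_0^Tw\,dt\Big).$$
By Lemma 1, there is $\alpha\in\mathcal K$ with $\int_0^T(w-\alpha)\,dt\ge-\delta-C_2$ for all admissible pairs. Willems' criterion gives Stmt. 4. ∎

For exact input-state turnpikes, non-strict dissipativity of the system is proved in [7, Thm. 7(i)]. We now obtain strict dissipativity from an exact state turnpike of the optimal pairs alone. Ass. 1–3 are not used.

**Theorem 5 (Exact turnpike ⇒ strict dissipativity of the system).** Let the problem be input-convex with $\mathcal X_0=\mathcal X$, and let it have an exact state turnpike at $\bar x$ with bound $\nu_0=\nu(0)$. Let $\bar u$ minimize $F(\bar x,\cdot)$ over $\{u\in\mathcal U:f(\bar x,u)=0\}$. Suppose that $V_T$ is continuous at $\bar x$ for one $T>\nu_0$. Then system (1) is strictly dissipative with respect to $\bar x$.

The continuity hypothesis holds, for example, if $\mathcal X$ is invariant under all inputs, or if one optimal trajectory of $\mathcal{OCP}_T(\bar x)$ stays in $\operatorname{int}\mathcal X$.

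*Proof.* *Step 1: The value function becomes stationary.* Almost everywhere on $\{t:x(t)=\bar x\}$ we have $\dot x=0$, and hence $w\ge0$. Thus $V_T\ge-\hat w\nu_0$. Since loops can be repeated, every admissible loop based at $\bar x$ has nonnegative cost.

For $T>\nu_0$, the first and last visits of an optimal trajectory to $\bar x$ are at least $T-\nu_0$ apart. Replacing the arc between them by rest at $\bar z$ does not increase the cost. Changing the duration of this rest shows that $V_{T'}\le V_T$ for every $T'>\nu_0$. So $W=V_T$ is independent of $T>\nu_0$. It is bounded, lower semicontinuous, and continuous at $\bar x$.

For an admissible pair define
$$D(a,b)=\int_a^bw\,dt+W(x(b))-W(x(a)).$$
This quantity is additive over adjacent intervals. Appending at $x(b)$ an optimal pair with horizon greater than $\nu_0$ shows that $D(a,b)\ge0$. If equality holds, the concatenation is optimal. Therefore
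$$D(a,b)=0\quad\Longrightarrow\quad\mu\{t\in[a,b]:x(t)\ne\bar x\}\le\nu_0. \tag{10}$$

*Step 2: Every departure from $\bar x$ dissipates.* We claim that for each $\varepsilon>0$ there are $L,\gamma>0$ such that $D(-L,L)\ge\gamma$ for every admissible pair on $[-L,L]$ with $\|x(0)-\bar x\|\ge\varepsilon$.

Otherwise there are such pairs $z_j$ on $[-j,j]$ with $D_j(-j,j)\to0$. A subsequence converges to an admissible pair $z$ on $\mathbb R$ with $x(0)\neq\bar x$. By lower semicontinuity of the cost,
$$\int_a^bw(z)\,dt\le\liminf_j\big(W(x_j(a))-W(x_j(b))\big)\le2\sup|W| \tag{11}$$
for all $a<b$.

We show that $\bar x$ is a limit point of $x(t)$ as $t\to\infty$. Suppose it is not. The admissible pairs on $\mathbb R$ form a compact metrizable space. On it, let $P$ be a limit point of the averages of the Dirac measures at the shifts $z(\cdot+i)$, $0\le i<k$, as $k\to\infty$. Then $P$ is invariant under the unit shift and is carried by pairs that never visit $\bar x$.

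By (11) and lower semicontinuity, $\int_0^1w\,dt$ has nonpositive mean under $P$. By invariance, $W(x(1))-W(x(0))$ has mean zero. Hence $D(i,i+1)=0$ for all integers $i$, $P$-almost surely, which contradicts (10). The same argument applies as $t\to-\infty$.

Choose $a_i\to-\infty$ and $b_i\to\infty$ with $x(a_i),x(b_i)\to\bar x$. By (11) and the continuity of $W$ at $\bar x$, we have $D(a_i,b_i)\to0$. Thus $D$ vanishes on every interval. By (10), the trajectory visits $\bar x$ both before and after time $0$. This gives a loop at $\bar x$ with zero cost that spends positive time away from $\bar x$. Repeating the loop contradicts (10), and the claim follows.

*Step 3: Conclusion.* For any admissible pair on $[0,T]$ with $T\ge2L$,
$$\gamma\,\mu\big[\Theta(\varepsilon)\cap[L,T-L]\big]\le\int_L^{T-L}D(t-L,t+L)\,dt\le2L\,D(0,T).$$
Hence, for every $T$, we have $\mu[\Theta(\varepsilon)]\le M(\varepsilon)(1+D(0,T))$, with $M$ independent of the pair. Lemma 1 gives $\alpha\in\mathcal K$ with $\int_0^T(w-\alpha)\,dt\ge-1-2\sup|W|$. Willems' criterion completes the proof. ∎

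## 4 Examples

### 4.1 A Turnpike without a Time-Invariant Strict Storage Function

Theorem 8 of [7] assumes an input-state turnpike at a strict local minimizer of $F$. It asserts that (3) then holds along all optimal pairs for some bounded function $S(x)$.

Its proof correctly bounds $\int(\alpha-w)\,dt$ over optimal pairs. It then applies Willems' criterion to this restricted class, following [7, Rem. 4]. That step requires the class to be closed under concatenation, and optimal pairs are not. Indexing the storage function by the remaining time, as in Thm. 3, repairs the argument. Without this change the assertion is false.

Our example is a variant of the pendulum from Aubry–Mather theory, in which a homoclinic loop has zero action [16].

**Theorem 6 (Non-exact turnpike ⇏ strict dissipativity).** Let $\nu:(0,\infty)\to[0,\infty)$ be nonincreasing and unbounded. There is an input-convex OCP with the following properties.

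(i) The set $\mathcal X$ is invariant under all inputs, Ass. 1 holds, and $w(z)\ge\|z-\bar z\|^2/(2\pi^2)$ near $\bar z$.

(ii) The OCP has an input-state turnpike with $\mu[\Theta(\varepsilon)]\le144\pi+\nu(\varepsilon)$.

(iii) No $\alpha\in\mathcal K$ and $S:\mathcal X\to[0,\infty)$ satisfy (3) along all optimal pairs, even for $\xi=x$.

Properties (i) and (iii), with a turnpike bound of order $\log(1/\varepsilon)$, hold in particular for the polynomial problem
$$\dot x=u\begin{pmatrix}-x_2\\x_1\end{pmatrix},\qquad\|x\|=1,\quad|u|\le1,\qquad F=u^2+\frac{1-x_1}{2}\Big(1-\frac{8u}{\pi}\Big). \tag{12}$$

*Proof.* We use the dynamics and constraints of (12), with $\bar x=(1,0)$ and $\bar u=0$. In terms of the angle $\theta\in\mathbb R$, the dynamics read $\dot\theta=u$.

Let $v$ be a continuous, even, $2\pi$-periodic function that increases strictly from $0$ to $1$ on $[0,\pi]$. Assume that
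$$v(\theta)\ge\theta/\pi\ \text{ on }[0,\pi],\qquad v^2\text{ is Lipschitz},\qquad\int_0^\pi\frac{d\theta}{v}=\infty. \tag{13}$$
Put $\beta=\int_0^\pi v\,d\theta\big/\int_0^\pi v^2d\theta$ and $\sigma(\theta)=2\int_0^\theta(v-\beta v^2)\,ds$. Then $\sigma$ is $2\pi$-periodic. Define
$$F=u^2+(1-2\beta u)v(\theta)^2=(u-v(\theta))^2+\sigma'(\theta)u. \tag{14}$$
The choice $v=|\sin(\theta/2)|$ gives (12).

We have $\|z-\bar z\|^2\le\pi^2(u^2+v^2)$, and $F\ge(u^2+v^2)/2$ for $|u|\le1/(4\beta)$. Every state can reach $\bar x$ within time $\pi$. This proves (i).

*Part (ii).* By (14), a full turn from $\bar x$ to $\bar x$ costs $\int(u-v)^2dt$. This is positive, because by (13) a solution of $\dot\theta=v(\theta)$ cannot leave a zero of $v$. Resting is cheaper, so an optimal path $\theta(\cdot)$ meets at most one multiple of $2\pi$. It therefore comes within distance $\pi$ of at most three such multiples. Moreover, on each subinterval it minimizes $\int(u^2+v^2)\,dt$ among paths with the same endpoints, since $v^2u$ is a total derivative.

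Define $r_j\in(0,\pi]$ by $v(r_j)=2^{-j}$, and put $b_j=2^jr_j$. Let $t_1$ and $t_2$ be the first and last times at which $\theta$ is within $r_j$ of a given multiple of $2\pi$. If $t_2-t_1\ge2b_j$, compare with the path that moves to this multiple at speed $2^{-j}$, rests there, and moves to $\theta(t_2)$ at the same speed. This gives
$$\int_{t_1}^{t_2}(u^2+v^2)\,dt\le4b_j4^{-j}.$$
Whether or not $t_2-t_1\ge2b_j$, the set of times in $[t_1,t_2]$ with $u^2+v^2>4^{-j-1}$ thus has measure at most $16b_j$.

Suppose that $u^2+v^2>4^{-J}$ at some time, where $J\ge1$. The least $j\ge0$ with $u^2+v^2>4^{-j-1}$ satisfies $j<J$ and $v\le2^{-j}$. Summing over $j$ and over the three multiples gives
$$\mu[\Theta(\pi2^{-J})]\le48\sum_{j<J}b_j. \tag{15}$$
Since $b_j\le\pi$, this proves the logarithmic bound for (12).

For general $\nu$, choose integers $0=J_0<J_1<\cdots$ with nondecreasing gaps and $\nu(\pi2^{1-J_i})\ge48\pi i$. For $J_i\le j<J_{i+1}$, put
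$$a_j=\max\{2^{-j},(J_{i+1}-J_i)^{-1}\},\qquad r_j=\pi2^{-j}a_j,$$
and let $v$ interpolate the values $v(r_j)=2^{-j}$ linearly.

Here $r_0=\pi$ and $r_{j+1}\le r_j/2$. The three conditions in (13) follow from $a_j\le1$, from $a_j\ge2^{-j}$, and from $\sum a_j=\infty$, respectively. For $J_i\le J<J_{i+1}$, the right-hand side of (15) is at most $48\pi(i+3)$. Taking the least $J\ge1$ with $\pi2^{-J}\le\varepsilon$ gives (ii).

*Part (iii).* We have $\sigma(0)=0$, and $\sigma'(\theta)>0$ for small $\theta\neq0$. Hence $\sigma_*:=\min\sigma<0$. Choose $d\in(0,1)$ such that $\sigma(\theta)\le\sigma_*/2$ implies $\|x-\bar x\|\ge2d$.

Let $s\in(0,1)$ and $T\ge4\pi/s$. From any $\theta_0$, use $u=\max\{v,s\}$ to move forward to $\bar x$. Rest there, and use the same feedback to arrive at a minimizer of $\sigma$ at time $T$. The motion takes time at most $4\pi/s$, and $|u-v|\le s$ during it. Thus
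$$V_T(\theta_0)\le\sigma_*-\sigma(\theta_0)+4\pi s.$$
By (14), every optimal pair therefore satisfies
$$\int_0^T(u-v)^2dt\le4\pi s,\qquad\sigma(\theta(T))\le\sigma_*+4\pi s.$$

Given $\alpha\in\mathcal K$, take $4\pi s\le\frac12\min\{|\sigma_*|,d\alpha(d)\}$. Then $\|x(T)-\bar x\|\ge2d$. The speed is at most $1$, so $\int_0^T\alpha(\|x-\bar x\|)\,dt\ge d\alpha(d)$.

If (3) held, $S-\sigma$ would decrease by at least $d\alpha(d)/2$ along every optimal pair with horizon $T$. Restarting the OCP repeatedly at the endpoint would then contradict $S\ge0$. ∎

Thus exactness in Thm. 5 cannot be replaced by an estimate $C+\nu(\varepsilon)$ with unbounded $\nu$, however slowly $\nu$ grows.

One may also extend (12) to the annulus $\frac12\le\varrho\le\frac32$, with radial dynamics $\dot\varrho=1-\varrho$ and a cost independent of $\varrho$. The turnpike and property (iii) persist, and Ass. 1–3 hold, the second by Lemma 2(ii). So the remaining time cannot be removed from Thm. 3.

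### 4.2 The Role of the Assumptions

In the following examples $\bar z=0$ and $\xi=z$.

**Example 1 (Neither locally controllable nor linearly stabilizable).** Let
$$\dot x_1=u_1^3+x_2^2,\qquad\dot x_2=-x_2+u_2^2,$$
with $\mathcal X=[-1,1]\times[-\frac12,\frac12]$ and $\mathcal U=[-1,1]^2$. Only states with $x_2\ge0$ are reachable from the origin, and the linearization has an uncontrollable zero eigenvalue.

The feedback $u_1=-(x_2^2+x_1/2)^{1/3}$, $u_2=0$ verifies Ass. 1 and preserves $\operatorname{int}\mathcal X$. Moreover, $\mathcal L(0)=\mathbb R^2$. By Lemma 2(iii), Thms. 1–4 apply to every Lipschitz cost for which optimal pairs exist.

**Example 2 (Asymptotic reachability is not enough).** Let $\dot x=-x^3+u$, $\mathcal X=[-1,1]$, $\mathcal U=[0,1]$ and $F=x$. The rank condition holds. By comparison, $u=0$ is the only optimal input, and it gives $|x(t)|\le(2t)^{-1/2}$. So the origin is uniformly asymptotically reachable and is a turnpike. However, $V_T(-1)=1-\sqrt{1+2T}\to-\infty$, so the system is not dissipative.

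**Example 3 (Accessibility cannot be omitted).** Let
$$\dot x_1=-x_1^3-ux_2,\qquad\dot x_2=-x_2+ux_1,$$
with $\|x\|\le\frac12$, $|u|\le1$ and $F=u^2-\|x\|^2$. No trajectory leaves the origin. For $u=1$ the polar angle grows at rate at least $\frac12$, so either axis is reached within time $2\pi$. On the $x_2$-axis, $u=0$ gives exponential decay. Hence Ass. 1 holds.

The function $E=\|x\|^2$ satisfies $-2E\le\dot E\le-2E^2$, with equality on the right along the $x_1$-axis. Every pair therefore costs at least
$$\int_0^Tu^2dt-\tfrac12\log(1+2E(0)T).$$
Moving to the $x_1$-axis and then using $u=0$ shows that
$$V_T(x_0)\le2\pi-\tfrac12\log\big(1+2e^{-4\pi}E(0)\max\{T-2\pi,0\}\big).$$
The two logarithms differ by a bounded amount, so $\int u^2dt$ is uniformly bounded along optimal pairs. Since also $E(t)\le1/(2t)$, the OCP has a turnpike. But $V_T(x_0)\to-\infty$ for $x_0\ne0$, so the system is not dissipative.

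**Example 4 (Optimal operation cannot replace the turnpike).** Let $\dot x=-x(x+1)^2+u$, $\mathcal X=[-2,1]$, $\mathcal U=[0,1]$ and $F=x^2(x+1)$. Using $u=1$ for time $\frac32$ and $u=0$ afterwards verifies Ass. 1. Since $A=-1$, Ass. 2 holds by Lemma 2(ii).

Every trajectory has $\liminf_{t\to\infty}x(t)\ge-1$, so the system is optimally operated at the origin. However, for $x_0=-2$ and $u=0$ we have $F\le-1/(1+2t)$. The system is therefore not dissipative.

## 5 Summary and Conclusions

Consider a steady state in the interior of $\mathcal X_0$ that is exponentially reachable and accessible in the sense of Ass. 2. For every Lipschitz cost, an input-state turnpike at this steady state implies dissipativity. It is equivalent to strict dissipation along optimal pairs, with a bounded storage function of the state and the remaining time. If $\mathcal X$ is control invariant, a turnpike of nearly optimal pairs is equivalent to strict dissipativity of the system. For input-convex problems whose input matrix has full column rank at the steady state, the same results hold for state turnpikes.

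Example 4 confirms an expectation expressed at the end of [7]: a global converse for optimal operation at steady state needs stronger hypotheses than one for turnpikes.

A strict storage function of the state alone exists for exact turnpikes under the hypotheses of Thm. 5. For any unbounded turnpike estimate it may fail to exist, even along optimal pairs.

The storage functions constructed here are bounded, but we do not claim that they are continuous. Ass. 2 cannot be omitted, but we do not claim that it is necessary. Turnpikes with active state constraints are not covered by Thms. 1–4.

## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[2] D. A. Carlson, A. Haurie and A. Leizarowitz. *Infinite Horizon Optimal Control*. Springer, 1991.

[3] L. Cesari. *Optimization: Theory and Applications*. Springer, 1983.

[4] R. Dorfman, P. A. Samuelson and R. M. Solow. *Linear Programming and Economic Analysis*. McGraw-Hill, 1958.

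[5] T. Faulwasser and L. Grüne. Turnpike properties in optimal control: An overview of discrete-time and continuous-time results. arXiv:2011.13670.

[6] T. Faulwasser and C. M. Kellett. On continuous-time infinite horizon optimal control: Dissipativity, stability and transversality. arXiv:2001.09601.

[7] T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin. On turnpike and dissipativity properties of continuous-time optimal control problems. *Automatica*, 81:297–304, 2017. Numbering refers to arXiv:1509.07315.

[8] L. Grüne. Dissipativity and optimal control. arXiv:2101.12606.

[9] L. Grüne and R. Guglielmi. Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems. *SIAM J. Control Optim.*, 56:1282–1302, 2018.

[10] L. Grüne and M. A. Müller. On the relation between strict dissipativity and turnpike properties. *Systems Control Lett.*, 90:45–53, 2016.

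[11] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[12] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.

[13] M. A. Müller, D. Angeli and F. Allgöwer. On necessity and robustness of dissipativity in economic model predictive control. *IEEE Trans. Automat. Control*, 60:1671–1676, 2015.

[14] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18:398–404, 1966.

[15] J. D. Schiller and M. A. Müller. Turnpike properties in nonlinear system identification. arXiv:2609.02071.

[16] A. Sorrentino. *Action-Minimizing Methods in Hamiltonian Dynamics*. Princeton University Press, 2015.

[17] E. Trélat and C. Zhang. Integral and measure-turnpike properties for infinite-dimensional optimal control systems. arXiv:1705.02762.

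[18] E. Trélat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

[19] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Ration. Mech. Anal.*, 45:321–351, 1972.
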